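\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{\Large The Download--Leakage Tradeoff for the Coefficients of Private Coded Side Information over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In single server private information retrieval with private coded side information (PIR-PCSI), a user who holds a linear combination of $M$ out of $K$ messages retrieves message $\theta$ while hiding $\theta$ and the support $\cS$ of the combination. Lu and Jafar studied the capacity when the coefficients of the combination are either unprotected or perfectly private. This work asks how much download is saved by revealing a limited amount about them. The leakage $\ell$ is the reduction in the entropy of the coefficients, in field symbols, maximized over $(\theta,\cS)$ for each query and averaged over queries. In the limit of large fields, we find the exact tradeoff for all $K,M,\ell$, allowing nonlinear schemes and any message length. For $\theta\in\cS$, the number of messages saved out of $K$ is the piecewise linear function of $\ell$ through $(0,K/M)$, $(M/2-1,K/2)$ and $(M-2,\max(K/2,M-1))$, and is constant afterwards. For $\theta\notin\cS$ it is $\min(1+\ell,M)$, and for unrestricted $\theta$ it is $\min(1+\ell,\max(1,M-1))$. As a consequence, the infimum capacity with private coefficients for $\theta\notin\cS$, which Lu and Jafar left open, is $1/(K-1)$. The converses rest on a new Kakeya-type counting bound, proved by the polynomial method.
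\end{abstract}

\section{Introduction}
Private information retrieval (PIR) lets a user obtain one of $K$ stored messages without disclosing which one \cite{Chor}. Its capacity is the best possible ratio of message size to download \cite{SunJafar}. With a single server the whole database must be downloaded, unless the user has side information \cite{Kadhe}.

In the PIR-PCSI problem of Heidarzadeh, Kazemi and Sprintson \cite{HKS}, the side information is one linear combination of $M$ messages over $\F_q$, with a random support $\bm\cS$ and random nonzero coefficients $\bm\Lambda$. The server must learn nothing about the pair formed by the demand $\bm\theta$ and $\bm\cS$. The demand lies outside the support in PIR-PCSI-I, inside it in PIR-PCSI-II, and anywhere in PIR-PCSI. Lu and Jafar \cite{LuJafar} completed the capacity characterization of the three settings, with the supremum taken over fields. They also showed that hiding $\bm\Lambda$ is costly. In PIR-PCSI-II with $K\ge 2M-2$, it raises the download from $K/2$ messages to $K-K/M$.

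These two models are far apart. In one, the query is independent of $\bm\Lambda$. In the other it may give $\bm\Lambda$ away: the query of the interference alignment scheme in \cite{LuJafar} determines every coefficient once $(\bm\theta,\bm\cS)$ is known. This suggests a quantitative question. \emph{How much must a query reveal about the coefficients in order to save a given amount of download?} Earlier relaxations of privacy with side information concern indices, such as leaky demands and supports \cite{HuangfuBai} or partly protected supports \cite{HS}. We are not aware of earlier work on this question.

We answer it for all three settings in the limit of large fields, for the leakage defined in Section \ref{sec:leak}. Table \ref{tab:main} lists the answers. In PIR-PCSI-II, each of the first $M/2-1$ leaked symbols saves $K/M$ messages. Further leakage helps only if $K<2M-2$. In the other two settings, each leaked symbol saves exactly one message, until the supremum capacity is reached. For PIR-PCSI-I even the point $\ell=0$ is new when $M>K/2$, and it settles the infimum capacity with private coefficients, listed as open in \cite[Table III]{LuJafar}.

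\begin{table}[!t]
\caption{Corner points $(\ell,r)$ of the optimal large-field tradeoff. The capacity at leakage $\ell$ is $1/(K-r)$. The saving $r$ is linear between corners and constant after the last one.}
\label{tab:main}
\centering
\begin{tabular}{|c|c|c|}
\hline
Setting & Corner points & Result\\ \hline
PIR-PCSI-II, $2\le M\le K$ & $\left(0,\frac KM\right),\ \left(\frac M2-1,\frac K2\right),\ \left(M-2,\max\left(\frac K2,M-1\right)\right)$ & Thm. \ref{thm:II}\\ \hline
PIR-PCSI-I, $1\le M\le K-1$ & $(0,1),\ (M-1,M)$ & Thm. \ref{thm:I}\\ \hline
PIR-PCSI, $2\le M\le K$ & $(0,1),\ (M-2,M-1)$ & Thm. \ref{thm:all}\\ \hline
\end{tabular}
\end{table}

Our schemes are those of \cite{HKS,LuJafar}, randomized so that they reveal only what decoding needs. For intuition, take PIR-PCSI-II with $M=4$ and $q=s^2$. The server rescales each message as the query instructs, and returns it modulo the subfield $\F_s$. The user can decode if the three rescaled coefficients of the undesired messages lie on one $\F_s$-line and the fourth lies off it. The alignment imposes two constraints worth half a symbol each. Thus one of the four coefficient symbols leaks, and the download drops from $3K/4$ to $K/2$.

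The main contribution is the converse. A query that leaks $\ell$ symbols must allow decoding for roughly a $q^{-\ell}$ fraction of all coefficient vectors, for every demand. We show that the messages of a support then have at most $1+\ell+o(1)$ messages' worth of uncertainty left after the answer (Lemma \ref{lem:count}). There are two obstacles. Different demands may use disjoint sets of coefficient vectors. Also, the message length is unbounded while the coefficients remain scalars, so the error term must not depend on the length. We move one coefficient vector through the decodable sets of all the demands in turn. Each move is paid for by the degree of an auxiliary space of polynomials. All expensive moves share one direction, so their degrees add, and the bound depends only on the logarithm of the total. Hence $\ell$ is paid once rather than once per demand.

The closest earlier tools are the finite field Kakeya theorems of Dvir \cite{Dvir} and of Dvir, Kopparty, Saraf and Sudan \cite{DKSS}, and the entropy form due to Green and Ruzsa \cite[Thm. 1.3]{GreenRuzsa}, which compares one linear combination of two random vectors with the others. A single move in our proof is an inequality of this kind, strengthened so that it can be iterated. Counting zeros with multiplicity is as in \cite{DKSS}, and forcing a determinant to vanish to high order follows the determinant method \cite{BombieriPila,HeathBrown}. The exponent $1+\ell$ parallels Falconer's estimate for exceptional projections \cite{Falconer}. Our proof of Lemma \ref{lem:count} is self-contained.

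Section \ref{sec:state} defines the problem and Section \ref{sec:main} states the results. Sections \ref{sec:pII} to \ref{sec:pall} prove them, and Section \ref{sec:con} lists what remains open. Lemma \ref{lem:count} is proved in the Appendix.

\emph{Notation:} We write $[n]=\{1,\ldots,n\}$ and $\F_q^\times=\F_q\setminus\{0\}$. Random variables are bold, and entropies use logarithms to base $q$. For $\lambda\in\F_q^m$ and $x=(x_1,\ldots,x_m)\in(\F_q^L)^m$, put $\lambda\cdot x=\sum_i\lambda_ix_i\in\F_q^L$. For an index set $J$, $x_J$ is the tuple $(x_j)_{j\in J}$ in increasing order of index. The \emph{density} of $E\subset\F_q^m$ is $|E|/q^m$.

\section{Problem Statement}\label{sec:state}
\subsection{PIR-PCSI-I, PIR-PCSI-II and PIR-PCSI}
We use the model of \cite{HKS,LuJafar}. The messages $\bm W_1,\ldots,\bm W_K$ are independent and uniform on $\F_q^L$, where the scheme may choose $L$. The support $\bm\cS$ is a uniform $M$-subset of $[K]$. Given $\bm\cS$, the demand $\bm\theta$ is uniform on
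\begin{enumerate}
\item $[K]\setminus\bm\cS$ in PIR-PCSI-I,
\item $\bm\cS$ in PIR-PCSI-II,
\item $[K]$ in PIR-PCSI.
\end{enumerate}
Pairs $(\theta,\cS)$ of positive probability are called \emph{admissible}. The vector $\bm\Lambda$ is uniform on $(\F_q^\times)^M$ and independent of $(\bm\theta,\bm\cS)$. When convenient, we index its entries by the elements of the support. The user knows $\bm\theta,\bm\cS,\bm\Lambda$ and $\bm Y=\bm\Lambda\cdot\bm W_{\bm\cS}$.

The user sends a query $\bm Q$, with $(\bm Q,\bm\theta,\bm\cS,\bm\Lambda)$ independent of the messages. The server returns $\bm\Delta=\varphi_{\bm Q}(\bm W_{[K]})$, where $\varphi_Q$ is an arbitrary map into a finite alphabet $\mathcal A_Q$. Every scheme must satisfy
\begin{align}
&\text{[Privacy]} && I(\bm\theta,\bm\cS;\bm Q)=0,\label{eq:priv}\\
&\text{[Correctness]} && H(\bm W_{\bm\theta}\mid\bm\Delta,\bm Q,\bm Y,\bm\theta,\bm\cS,\bm\Lambda)=0.\label{eq:corr}
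\end{align}
The download is $D=\mathbb E\log_q|\mathcal A_{\bm Q}|$ and the rate is $L/D$. We call $K-D/L$ the \emph{saving}.

\subsection{Capacity with Leaky Coefficients}\label{sec:leak}
For a query $Q$ of positive probability and an admissible pair $(\theta,\cS)$, define
\begin{align}
\ell_{\theta,\cS}(Q)&=H(\bm\Lambda)-H\big(\bm\Lambda\mid(\bm Q,\bm\theta,\bm\cS)=(Q,\theta,\cS)\big),\\
\ell(Q)&=\max_{\theta,\cS}\ \ell_{\theta,\cS}(Q).
\end{align}
The conditioning event has positive probability by \eqref{eq:priv}, and both quantities are nonnegative. Thus $\ell(Q)$ bounds what $Q$ reveals about the coefficients, whatever the demand and support of the user who sent it. Like the download, it is a cost determined by the query, and we average it in the same way. The \emph{leakage} of the scheme is $\mathbb E\,\ell(\bm Q)$.

The mutual information $I(\bm\theta,\bm\cS,\bm\Lambda;\bm Q)$ is obtained if the maximum over admissible pairs is replaced by their average. Hence
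\begin{align}
I(\bm\theta,\bm\cS,\bm\Lambda;\bm Q)\le\mathbb E\,\ell(\bm Q)\le K\tbinom KM\, I(\bm\theta,\bm\cS,\bm\Lambda;\bm Q).\label{eq:MI}
\end{align}
In particular, zero leakage is the private coefficient model of \cite{LuJafar}, whose capacity over $\F_q$ is denoted $C^{\rm pri}(q)$.

Fix $K$ and $M$. A rate $R$ is \emph{achievable with leakage $\ell$} if there is a sequence of schemes with $q\to\infty$, $\liminf L/D\ge R$ and $\limsup\mathbb E\,\ell(\bm Q)\le\ell$. The supremum of such rates is the large-field capacity $C^{\rm leak}(\ell)$. A subscript indicates the setting.

\section{Main Results}\label{sec:main}
Each converse holds over every field and for every $L$, with the error term
\begin{align}
\eta=\log_q\big(2^Mc_{M+1}\big),\qquad\text{where } c_m=(60m)^{2m+2}.
\end{align}
This term does not depend on $K$ or $L$, and it tends to $0$ as $q\to\infty$.

\subsection{PIR-PCSI-II}
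Define
\begin{align}
r_{\rm II}(\ell)=
\begin{cases}
\min\left(\frac{K(1+\ell)}M,\ \frac K2\right), & K\ge2M-2,\\[2mm]
\min\left(\frac{K(1+\ell)}M,\ \frac{(2M-2-K)(1+\ell)+(K-M)(M-1)}{M-2},\ M-1\right), & K<2M-2.
\end{cases}\label{eq:rII}
\end{align}
Since $K\ge M$, the second case occurs only for $M\ge3$. Its first two terms have slopes $K/M\ge1$ and $(2M-2-K)/(M-2)\le1$, and both equal $K/2$ at $\ell=M/2-1$. Its last two terms meet at $\ell=M-2$. So $r_{\rm II}$ is the function in Table \ref{tab:main}.

\begin{theorem}\label{thm:II}
For $2\le M\le K$ and $\ell\ge0$,
\begin{align}
C^{\rm leak}_{\text{\rm PCSI-II}}(\ell)=\big(K-r_{\rm II}(\ell)\big)^{-1}.
\end{align}
Over any $\F_q$, a scheme with leakage at most $\ell$ has saving at most $r_{\rm II}(\ell+\eta)$.
\end{theorem}
Section \ref{sec:pII} gives the proof. It follows that, over large fields, the least leakage that permits the supremum capacity of \cite[Thm. 1]{LuJafar} is $M/2-1$ if $K\ge2M-2$, and $M-2$ otherwise.

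By \eqref{eq:MI}, the capacity at $\ell=0$ is unchanged if leakage is measured by mutual information. For $K\ge2M-1$, the other end of the tradeoff is also unchanged.

\begin{theorem}\label{thm:MI}
Let $3\le M\le(K+1)/2$ and $\epsilon\ge0$. Every PIR-PCSI-II scheme with $D/L\le K/2+\epsilon$ satisfies
\begin{align}
I(\bm\theta,\bm\cS,\bm\Lambda;\bm Q)\ge(M-2)\left(\tfrac12-3\epsilon-\eta\right).
\end{align}
There are schemes with $D/L=K/2$ whose mutual information tends to $M/2-1$ as $q\to\infty$ through squares.
\end{theorem}
Section \ref{sec:pMI} gives the proof. In general the two measures can have different tradeoffs, as Remark \ref{rmk:MI} shows.

\subsection{PIR-PCSI-I}
\begin{theorem}\label{thm:I}
For $1\le M\le K-1$ and $\ell\ge0$,
\begin{align}
C^{\rm leak}_{\text{\rm PCSI-I}}(\ell)=\big(K-\min(1+\ell,M)\big)^{-1}.
\end{align}
Over any $\F_q$, a scheme with leakage at most $\ell$ has saving at most $1+\ell+\eta$.
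\end{theorem}

\begin{theorem}\label{thm:pri}
For $1\le M\le K-1$,
\begin{align}
\inf_qC^{\rm pri}_{\text{\rm PCSI-I}}(q)=\lim_{q\to\infty}C^{\rm pri}_{\text{\rm PCSI-I}}(q)=\frac1{K-1}.
\end{align}
\end{theorem}
Both are proved in Section \ref{sec:pI}. For $M>K/2$, the infimum was known to lie between $1/(K-1)$ and the smaller of $1/(K-2)$ and $(K-\frac M{K-M})^{-1}$ \cite[Thm. 9]{LuJafar}. The last value is achieved over $\F_2$, where the coefficients are constant and nothing can leak. So some field-dependent error term is necessary in Theorem \ref{thm:I}.

\subsection{PIR-PCSI}
\begin{theorem}\label{thm:all}
For $1\le M\le K$, $K\ge2$ and $\ell\ge0$,
\begin{align}
C^{\rm leak}_{\text{\rm PCSI}}(\ell)=\big(K-\min(1+\ell,\max(1,M-1))\big)^{-1}.
\end{align}
Over any $\F_q$, a scheme with leakage at most $\ell$ has saving at most $1+\ell+\eta$.
\end{theorem}
Section \ref{sec:pall} gives the proof. A comparison with Theorem \ref{thm:I} shows that, for $M<K$ and $\ell\le M-2$, allowing demands inside the support costs nothing extra.

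\section{Proof of Theorem \ref{thm:II}}\label{sec:pII}
\subsection{Converse}\label{sec:conv}
All our converses use the following counting bound, proved in the Appendix.

\begin{lemma}\label{lem:count}
Let $m,L\ge1$, $\ell\ge0$ and $\cC\subset(\F_q^L)^m$. Say that $\lambda\in\F_q^m$ \emph{decodes} $i$ if, for $x\in\cC$, the value of $\lambda\cdot x$ determines $x_i$. Suppose that for every $i\in[m]$ the set
\begin{align}
\{(\lambda_1,\ldots,\lambda_{i-1}):\lambda\text{ decodes }i\}\subset\F_q^{i-1}
\end{align}
has density at least $q^{-\ell}$. (For $i=1$ this means that some $\lambda$ decodes $1$.) Then
\begin{align}
|\cC|\le\big(c_m\,q^{1+\ell}\big)^L.
\end{align}
\end{lemma}

We first record some facts that hold in all three settings. Fix a query $Q$ of positive probability, write $\varphi=\varphi_Q$, and condition all entropies on $\bm Q=Q$. For admissible $(\theta,\cS)$, let $G_{\theta,\cS}$ be the set of $\lambda\in(\F_q^\times)^M$ such that $(\varphi(w),\lambda\cdot w_\cS)$ determines $w_\theta$, as $w$ ranges over $(\F_q^L)^K$. This set is closed under nonzero scaling.

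Given $(\bm Q,\bm\theta,\bm\cS,\bm\Lambda)$, every $w$ has positive probability. So by \eqref{eq:corr}, $G_{\theta,\cS}$ contains every value of $\bm\Lambda$ that is possible given $(Q,\theta,\cS)$. Entropy is at most the logarithm of the support size, and therefore
\begin{align}
|G_{\theta,\cS}|\ge(q-1)^Mq^{-\ell_{\theta,\cS}(Q)}\ge2^{-M}q^{M-\ell(Q)}.\label{eq:G}
\end{align}
In particular $G_{\theta,\cS}$ is nonempty. Projection onto a subset of the coordinates cannot reduce density, so all such projections of $G_{\theta,\cS}$ have density at least $2^{-M}q^{-\ell(Q)}$.

Let $f(n)$ be the average of $H(\bm W_J\mid\bm\Delta)/L$ over the $n$-subsets $J\subset[K]$. Then $f(0)=0$, $f$ is nondecreasing, and $f$ is concave by submodularity \cite{Han}. Put $r(Q)=f(K)$. Since $\bm\Delta$ is a function of the messages, $r(Q)=K-H(\bm\Delta)/L\ge K-\log_q|\mathcal A_Q|/L$. Averaging over queries gives
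\begin{align}
K-D/L\le\mathbb E\,r(\bm Q).\label{eq:saving}
\end{align}

Now consider PIR-PCSI-II. Fix a support $\cS$ and an answer $\Delta$, and let $\cC=\{w_\cS:\varphi(w)=\Delta\}$. For each $\theta\in\cS$, the vectors in $G_{\theta,\cS}$ decode the coordinate $\theta$ of $\cC$. Lemma \ref{lem:count}, with $m=M$ and $\ell=\ell(Q)+M\log_q2$, gives $|\cC|\le q^{(1+\ell(Q)+\eta)L}$. This holds for all $\cS$ and $\Delta$, so
\begin{align}
f(M)\le u:=1+\ell(Q)+\eta.\label{eq:fM}
\end{align}
By concavity,
\begin{align}
r(Q)\le Ku/M.\label{eq:seg1}
\end{align}

For the other terms of \eqref{eq:rII}, let $d=f(M)-f(M-1)\ge0$. The case $n=2M-2$ of the next lemma is the main step in the converse of \cite[Thm. 1]{LuJafar}.

\begin{lemma}\label{lem:f}
If $M\le n\le\min(K,2M-2)$, then $f(n)\le M-1-(2M-2-n)d$.
\end{lemma}
\begin{proof}
Take distinct $\theta,j\in\cS$ and $\lambda\in G_{\theta,\cS}$, and put $\bm V=\lambda\cdot\bm W_\cS$. Since $(\bm\Delta,\bm V)$ determines $\bm W_\theta$ and $\lambda_j\ne0$,
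\begin{align}
L\ge H(\bm V\mid\bm\Delta)&=H(\bm W_\theta\mid\bm\Delta)+H(\bm V\mid\bm\Delta,\bm W_\theta)\\
&\ge H(\bm W_\theta\mid\bm\Delta)+H(\bm W_j\mid\bm\Delta,\bm W_{\cS\setminus\{j\}}).
\end{align}
Averaging over $\cS,\theta,j$ gives $f(1)\le1-d$.

Next let $i=2M-2-n$ and $t=n-M+1$, so that $i+t=M-1$ and $i+2t=n$. Take disjoint subsets $J$, $A=\{a_1,\ldots,a_t\}$ and $B=\{b_1,\ldots,b_t\}$ of $[K]$, of sizes $i,t,t$. For $j\in[t]$, let $\bm V_j$ be a combination with support $\cS_j=J\cup B\cup\{a_j\}$ and coefficient vector in $G_{b_j,\cS_j}$. Together with $\bm\Delta$, these $t$ combinations determine $\bm W_B$. If $\bm W_J$ is also given, then each $\bm V_j$ yields $\bm W_{a_j}$. Hence
\begin{align}
H(\bm W_{J\cup A\cup B}\mid\bm\Delta)\le H(\bm W_J\mid\bm\Delta)+tL.
\end{align}
Averaging gives $f(n)\le f(i)+t\le i(1-d)+t=M-1-id$.
\end{proof}

If $K\ge2M-2$, Lemma \ref{lem:f} gives $f(2M-2)\le M-1$, and so $r(Q)\le K/2$ by concavity. If $K<2M-2$, then
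\begin{align}
r(Q)&\le M-1-(2M-2-K)d,\label{eq:a}\\
r(Q)&\le u+(K-M)d,\label{eq:b}
\end{align}
where \eqref{eq:a} is Lemma \ref{lem:f} with $n=K$, and \eqref{eq:b} follows from \eqref{eq:fM} and concavity. From \eqref{eq:a} we have $r(Q)\le M-1$. Adding $K-M$ times \eqref{eq:a} to $2M-2-K$ times \eqref{eq:b} eliminates $d$:
\begin{align}
(M-2)\,r(Q)\le(2M-2-K)u+(K-M)(M-1).
\end{align}
With \eqref{eq:seg1}, we have shown in both cases that $r(Q)\le r_{\rm II}(\ell(Q)+\eta)$. The function $r_{\rm II}$ is concave and nondecreasing. By \eqref{eq:saving} and Jensen's inequality, a scheme with leakage at most $\ell$ has saving at most $r_{\rm II}(\ell+\eta)$. Since $r_{\rm II}$ is continuous and $\eta\to0$, the converse follows.

\subsection{Achievability}\label{sec:ach}
The next lemma, valid in all three settings, turns a fixed answer map into a private scheme. It extends the rescaling of messages used in \cite{HKS}.

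\begin{lemma}\label{lem:sym}
Let $\varphi:(\F_q^L)^K\to\mathcal A$. For each admissible $(\theta,\cS)$, let $G_{\theta,\cS}\subset(\F_q^\times)^M$ be a nonempty set of vectors $\gamma$ for which $(\varphi(w),\gamma\cdot w_\cS)$ determines $w_\theta$. Then there is a scheme with $D=\log_q|\mathcal A|$ in which every query satisfies
\begin{align}
\ell_{\theta,\cS}(Q)=\log_q\big((q-1)^M/|G_{\theta,\cS}|\big).
\end{align}
\end{lemma}
\begin{proof}
The user draws $\bm\gamma$ uniformly from $G_{\bm\theta,\bm\cS}$, independently of $\bm\Lambda$. It sets $\bm v_k=\bm\Lambda_k/\bm\gamma_k$ for $k\in\bm\cS$, and draws the other $\bm v_k$ independently and uniformly from $\F_q^\times$. The query is $\bm v$. The answer is $\varphi(\bm W')$, where $\bm W'_k=\bm v_k\bm W_k$. Since $\bm Y=\bm\gamma\cdot\bm W'_{\bm\cS}$, the user recovers $\bm W'_{\bm\theta}$ and hence $\bm W_{\bm\theta}$.

Given $(\bm\theta,\bm\cS,\bm\gamma)$, the vector $\bm v$ is uniform on $(\F_q^\times)^K$. So it is independent of $(\bm\theta,\bm\cS,\bm\gamma)$, which proves \eqref{eq:priv}. It also shows that, given $(v,\theta,\cS)$, the vector $\bm\Lambda$ is uniform on a coordinatewise rescaling of $G_{\theta,\cS}$.
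\end{proof}

We now achieve the three corner points $(\ell,r)$. Let $q=s^2\to\infty$.

\emph{1) The point $(0,K/M)$.} The scheme of \cite[Thm. 6]{LuJafar} has private coefficients and rate $M/((M-1)K)$ over every field.

\emph{2) The point $(M/2-1,K/2)$.} We use the subfield alignment of \cite{LuJafar}. Take $L=1$, and let $\varphi(w)$ list the cosets $w_k+\F_s$ for $k\in[K]$. Then $D=K/2$. Let $G_{\theta,\cS}$ consist of the $\gamma\in(\F_q^\times)^M$ such that, for some $\beta\in\F_q^\times$,
\begin{align}
\gamma_k\in\beta\F_s\quad\text{for all }k\in\cS\setminus\{\theta\},\qquad\gamma_\theta\notin\beta\F_s.
\end{align}
Suppose that $\varphi(w)=\varphi(w')$ and $\gamma\cdot w_\cS=\gamma\cdot w'_\cS$. Then all $w_k-w'_k$ lie in $\F_s$, and $\gamma_\theta(w_\theta-w'_\theta)\in\beta\F_s$. This forces $w_\theta=w'_\theta$, so Lemma \ref{lem:sym} applies. There are $s+1$ lines $\beta\F_s$, so $|G_{\theta,\cS}|=(s+1)(s-1)^{M-1}(s^2-s)$. The leakage is
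\begin{align}
\log_q\big((s+1)^{M-1}/s\big)\longrightarrow M/2-1.
\end{align}

\emph{3) The point $(M-2,M-1)$.} This is needed only if $K<2M-2$. As in \cite{HKS}, take $L=1$ and let $\varphi(w)$ be the syndrome of $w$ for a $[K,M-1]$ Reed--Solomon code. Then $D=K-M+1$, and $\varphi(w)$ determines $z\cdot w$ for every dual codeword $z$. The dual code is MDS with minimum distance $M$, so it has a word $z$ with support exactly $\cS$. Let $G_{\theta,\cS}$ consist of the $\gamma$ such that, for some $a\in\F_q^\times$, we have $\gamma_k=az_k$ for $k\in\cS\setminus\{\theta\}$ and $\gamma_\theta\notin\{0,az_\theta\}$. Then $\gamma\cdot w_\cS-a(z\cdot w)$ is a known nonzero multiple of $w_\theta$. Since $|G_{\theta,\cS}|=(q-1)(q-2)$, the leakage tends to $M-2$.

Points between corners are obtained by time sharing. Applying one query to several blocks of the messages changes neither rate nor leakage, so two schemes over the same field can be given a common $L$. The user chooses between them by an independent coin toss, and includes the outcome in the query. This averages both download and leakage, and completes the proof. $\hfill\square$

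\section{Proof of Theorem \ref{thm:MI}}\label{sec:pMI}
Achievability is given by the second scheme of Section \ref{sec:ach}, in which $\ell_{\theta,\cS}(Q)$ is constant. For the converse, fix $Q$ and use the notation of Section \ref{sec:conv}.

Fix $\cS$ and distinct $\theta,j\in\cS$. For $k\in\cS\setminus\{\theta,j\}$, let $n_k$ be the number of values taken by $\lambda_k/\lambda_j$ on $G_{\theta,\cS}$. A vector in $G_{\theta,\cS}$ is determined by $\lambda_\theta$, $\lambda_j$ and these ratios. Thus $|G_{\theta,\cS}|\le(q-1)^2\prod_kn_k$, and \eqref{eq:G} gives
\begin{align}
\ell_{\theta,\cS}(Q)\ge\sum_{k\in\cS\setminus\{\theta,j\}}\log_q\frac{q-1}{n_k}.\label{eq:ratios}
\end{align}
Fix $k$, an answer, and values of the messages in $\cS\setminus\{j,k,\theta\}$. Let $\cC$ be the set of triples $(w_j,w_k,w_\theta)$ consistent with these values. Its three coordinates are decoded by the restrictions of the vectors in $G_{j,\cS}$, $G_{k,\cS}$ and $G_{\theta,\cS}$, respectively. These sets are closed under scaling, so the three densities in Lemma \ref{lem:count} are at least $1$, $(q-1)/q$ and $(q-1)n_k/q^2$. Each is at least $n_k/(4(q-1))$. Since $\log_q(4c_3)\le\eta$, the lemma gives
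\begin{align}
\frac1LH\big(\bm W_j,\bm W_k,\bm W_\theta\mid\bm\Delta,\bm W_{\cS\setminus\{j,k,\theta\}}\big)\le1+\log_q\frac{q-1}{n_k}+\eta.
\end{align}
Substitute this into \eqref{eq:ratios} and average over $\cS,\theta,j$. The average of $\ell_{\theta,\cS}(Q)$ is then at least
\begin{align}
(M-2)\big(f(M)-f(M-3)-1-\eta\big).
\end{align}
Since $M\le2M-2<K$, concavity and Lemma \ref{lem:f} give
\begin{align}
f(M)-f(M-3)\ge3\,\frac{f(K)-f(2M-2)}{K-2M+2}\ge3\,\frac{r(Q)-M+1}{K-2M+2}.
\end{align}
By \eqref{eq:saving}, $\mathbb E\,r(\bm Q)\ge K/2-\epsilon$. So the last expression has mean at least $3/2-3\epsilon$, and averaging over $\bm Q$ proves the theorem. $\hfill\square$

\begin{remark}\label{rmk:MI}
Theorem \ref{thm:II} does not hold in general with mutual information in place of leakage. Take $K=M=4$, $L=1$, and apply Lemma \ref{lem:sym} to $\varphi(w)=(w_1,w_2+w_3+w_4)$. For $\theta=1$ every $\gamma$ allows decoding. For $\theta=2$ we may use all $\gamma$ with $\gamma_3=\gamma_4\ne\gamma_2$, and similarly for $\theta=3,4$. The saving is $2$ and the leakage tends to $1$, as the theorem requires. The mutual information tends to $3/4$, because one of the four demands leaks nothing.
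\end{remark}

\section{Proof of Theorems \ref{thm:I} and \ref{thm:pri}}\label{sec:pI}
\subsection{Converse}
Fix $Q$ as in Section \ref{sec:conv}. For every $\theta>M$ the set $G_{\theta,[M]}$ is nonempty. So $(\bm\Delta,\bm W_{[M]})$ determines all messages, and
\begin{align}
r(Q)=H(\bm W_{[M]}\mid\bm\Delta)/L\le M.\label{eq:detall}
\end{align}
Fix an answer $\Delta$ and let $\cC=\{w_{[M+1]}:\varphi(w)=\Delta\}$. For $i\in[M+1]$, insert a zero in position $i$ into each vector of $G_{i,[M+1]\setminus\{i\}}$. The resulting vectors decode $i$. By \eqref{eq:G}, their first $i-1$ coordinates form a set of density at least $2^{-M}q^{-\ell(Q)}$. Lemma \ref{lem:count} with $m=M+1$ gives $|\cC|\le q^{(1+\ell(Q)+\eta)L}$. Hence $r(Q)\le1+\ell(Q)+\eta$. By \eqref{eq:saving}, a scheme with leakage at most $\ell$ has saving at most $\min(1+\ell+\eta,M)$.

This is the converse of Theorem \ref{thm:I}. With $\ell=0$ it also gives $\limsup_{q\to\infty}C^{\rm pri}_{\text{PCSI-I}}(q)\le1/(K-1)$.

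\subsection{Achievability}
By \cite[Thm. 9]{LuJafar}, the rate $1/(K-1)$ is achievable with private coefficients over every field. This gives the corner $(0,1)$ and completes the proof of Theorem \ref{thm:pri}.

For the corner $(M-1,M)$, take $L=1$ and let $\varphi(w)$ be the syndrome for a $[K,M]$ Reed--Solomon code. The dual code has a word $z$ with support exactly $\cS\cup\{\theta\}$. Take $G_{\theta,\cS}=\{az_\cS:a\in\F_q^\times\}$. For $\gamma=az_\cS$ we have $a(z\cdot w)-\gamma\cdot w_\cS=az_\theta w_\theta$. So Lemma \ref{lem:sym} gives a scheme with saving $M$ and leakage $(M-1)\log_q(q-1)\le M-1$. Time sharing completes the proof of Theorem \ref{thm:I}. $\hfill\square$

\section{Proof of Theorem \ref{thm:all}}\label{sec:pall}
\subsection{Converse}
All pairs $(\theta,\cS)$ are admissible, so both \eqref{eq:fM} and \eqref{eq:detall} hold, the latter with any support in place of $[M]$. Hence $r(Q)=f(M)\le1+\ell(Q)+\eta$, and the saving is at most $1+\ell+\eta$. Regardless of leakage, it is at most $\max(1,M-1)$ by \cite[Thm. 10]{LuJafar}.

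\subsection{Achievability}
By \cite[Thm. 13]{LuJafar}, the rate $1/(K-1)$ is achievable with private coefficients over every field. This gives the corner $(0,1)$, which suffices for $M\le2$.

For $M\ge3$ we achieve $(M-2,M-1)$ with the syndrome of a $[K,M-1]$ Reed--Solomon code, as in \cite{LuJafar}. For $\theta\in\cS$, use the sets $G_{\theta,\cS}$ of the third scheme in Section \ref{sec:ach}. For $\theta\notin\cS$, the dual words supported within $\cS\cup\{\theta\}$ form an $[M+1,2]$ MDS code. Of these,
\begin{align}
q^2-1-(M+1)(q-1)=(q-1)(q-M)
\end{align}
have full support. Their restrictions to $\cS$ are distinct, and each allows decoding as in Section \ref{sec:pI}. Let $G_{\theta,\cS}$ be the set of these restrictions. By Lemma \ref{lem:sym} the leakage tends to $M-2$, and time sharing completes the proof. $\hfill\square$

\section{Conclusion}\label{sec:con}
Over large fields, information about the coefficients can be exchanged for download at the exact rates in Table \ref{tab:main}. Randomized forms of the known schemes are optimal, even among nonlinear schemes with long messages. Three questions remain open. The first is the full tradeoff under mutual information, which differs from ours by Remark \ref{rmk:MI}. The second is the tradeoff when $\ell(Q)\le\ell$ is required of every query. Our converses still apply there and are tight at the corners, but our schemes use time sharing in between. The third is the tradeoff over small fields, where $\eta$ is too large for our bounds to be informative.

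\appendix
We prove Lemma \ref{lem:count} after two auxiliary lemmas. Fix a nonempty $\cC\subset(\F_q^L)^m$.

\subsection{Moving the Coefficient Vector}
A \emph{space} means an $\F_q$-linear space of functions $\cC\to\F_q$. The product $\cP\cP'$ of two spaces is the span of the products of their elements, so $\dim\cP\cP'\le\dim\cP\cdot\dim\cP'$. For $b\in\F_q^m$ and real $\delta\ge0$, let $\cP_\delta(b)$ be the space of functions $x\mapsto p(b\cdot x)$, where $p$ is a polynomial in $L$ variables of total degree at most $\delta$. Then
\begin{align}
\cP_\delta(b)\cP_{\delta'}(b)\subset\cP_{\delta+\delta'}(b),\qquad
\dim\cP_\delta(b)\le\binom{\lfloor\delta\rfloor+L}{L}\le\big(e(1+\delta/L)\big)^L.\label{eq:poly}
\end{align}
For a map $Z$ defined on $\cC$, a vector $\lambda\in\F_q^m$ and a space $\cP$, let $V(Z,\lambda,\cP)$ be the span of the functions
\begin{align}
x\mapsto g(Z(x),\lambda\cdot x)\,p(x),
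\end{align}
where $g$ is any $\F_q$-valued function and $p\in\cP$. Write $h(Z,\lambda,\cP)$ for its dimension. This number depends on $Z$ and $\lambda$ only through the partition of $\cC$ into level sets of $(Z(x),\lambda\cdot x)$. It is at most the number of parts times $\dim\cP$.

\begin{lemma}\label{lem:move}
Let $b\in\F_q^m$, let $T\subset\F_q$ be nonempty, and let $\delta\ge2qL/|T|$. For all $Z,\lambda,\cP$ there exists $\tau\in T$ such that
\begin{align}
h(Z,\lambda,\cP)\le2\,h\big(Z,\ \lambda+\tau b,\ \cP\,\cP_\delta(b)\big).
\end{align}
\end{lemma}
\begin{proof}
Let $h=h(Z,\lambda,\cP)$, and assume $h\ge1$. The monomials $y^\alpha$ with $\alpha\in\{0,\ldots,q-1\}^L$ span all functions on $\F_q^L$. So $V(Z,\lambda,\cP)$ has a basis of the form
\begin{align}
\psi_i(x)=g_i(Z(x))\,(\lambda\cdot x)^{\alpha_i}\,p_i(x),\qquad i\in[h],
\end{align}
with such exponents $\alpha_i$ and with $p_i\in\cP$. Choose points $x^{(1)},\ldots,x^{(h)}\in\cC$ for which the matrix $(\psi_i(x^{(j)}))_{i,j}$ is invertible. For an indeterminate $t$, define
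\begin{align}
\psi_i(x;t)=g_i(Z(x))\,(\lambda\cdot x+t\,b\cdot x)^{\alpha_i}\,p_i(x),\qquad
F(t)=\det\big(\psi_i(x^{(j)};t)\big)_{i,j}.
\end{align}
Then $F\in\F_q[t]$ has degree at most $hqL$, and $F(0)\ne0$. Hence there is $\tau\in T$ at which $F$ vanishes to order at most $hqL/|T|\le h\delta/2$.

Put $\lambda'=\lambda+\tau b$, $V'=V(Z,\lambda',\cP\,\cP_\delta(b))$ and $h'=\dim V'$. We may assume $h'<h$. Substitute $\lambda\cdot x+t\,b\cdot x=\lambda'\cdot x+(t-\tau)\,b\cdot x$ and expand:
\begin{align}
\psi_i(x;t)=\sum_{n\ge0}(t-\tau)^n\,\psi_{i,n}(x).
\end{align}
Each $\psi_{i,n}$ is a linear combination of the functions
\begin{align}
g_i(Z(x))\,(\lambda'\cdot x)^{\alpha_i-\beta}\,(b\cdot x)^\beta\,p_i(x),
\end{align}
where $0\le\beta\le\alpha_i$ coordinatewise and $\beta$ has total degree $n$. Therefore $\psi_{i,n}\in V'$ whenever $n\le\delta$.

The row vectors $(\psi(x^{(j)}))_{j\in[h]}$, for $\psi\in V'$, form a subspace of $\F_q^h$ of dimension at most $h'$. So there is an invertible $h\times h$ matrix $B$ over $\F_q$ whose first $h-h'$ columns annihilate this subspace. The first $h-h'$ columns of $(\psi_i(x^{(j)};t))_{i,j}\,B$ are then divisible by $(t-\tau)^{\lfloor\delta\rfloor+1}$. Thus $F$ vanishes at $\tau$ to order at least $(h-h')\delta$. Comparing the two bounds on the order gives $h-h'\le h/2$.
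\end{proof}

\subsection{Choosing Common Directions}
\begin{lemma}\label{lem:dir}
Let $E_1,\ldots,E_m\subset\F_q^m$ each have density at least $\rho>0$, and let $k\ge0$ be an integer. There exist $b_1,\ldots,b_k\in\F_q^m$ such that, for every $i\in[m]$, the function
\begin{align}
N_i(\lambda)=\Big|\Big\{z\in\F_q^k:\lambda+\textstyle\sum_jz_jb_j\in E_i\Big\}\Big|
\end{align}
is at least $\rho q^k/2$ on a set of density at least $\min(1,\rho q^k)/(8m)$.
\end{lemma}
\begin{proof}
Let $\mu_i\ge\rho q^k$ be $q^k$ times the density of $E_i$, and take $\lambda$ uniform. For any choice of the $b_j$, we have $\mathbb E_\lambda N_i=\mu_i$. If the $b_j$ are also uniform and independent, then the $q^k$ points $\lambda+\sum_jz_jb_j$ are uniform and pairwise independent. So $\mathbb EN_i^2\le\mu_i+\mu_i^2$. Hence some choice of the $b_j$ satisfies
\begin{align}
\sum_{i\in[m]}\frac{\mathbb E_\lambda N_i^2}{\mu_i+\mu_i^2}\le m.
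\end{align}
For this choice, the Paley--Zygmund inequality gives
\[
\Pr\nolimits_\lambda\left(N_i\ge\frac{\mu_i}2\right)\ge\frac{\mu_i^2}{4\,\mathbb E_\lambda N_i^2}\ge\frac{\mu_i}{4m(1+\mu_i)}\ge\frac{\min(1,\mu_i)}{8m}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:count}}
Let $E_i\subset\F_q^m$ be the set of vectors that agree in their first $i-1$ coordinates with some vector that decodes $i$. By hypothesis, $E_i$ has density at least $q^{-\ell}$. Put $k=\lfloor\ell\rfloor$ and $\sigma=q^{\ell-k}$, so that $1\le\sigma<q$.

Apply Lemma \ref{lem:dir} to the sets $E_i$ with this $k$, and let $U$ be the span of the resulting vectors $b_1,\ldots,b_k$. If $N_i(\lambda)>0$ then $\lambda\in E_i+U$. So each $E_i+U$ has density at least $1/(8m\sigma)$. Now apply Lemma \ref{lem:dir} to the sets $E_i+U$, with a single direction. We obtain $b\in\F_q^m$ such that each set
\begin{align}
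\Omega_i=\Big\{\lambda:\ \lambda+\tau b\in E_i+U\text{ for at least }\tfrac q{16m\sigma}\text{ values }\tau\in\F_q\Big\}
\end{align}
has density at least $1/(64m^2)$. Here we used $q/\sigma>1$.

For $i\in[m+1]$, define
\begin{align}
Z_i(x)=(b_1\cdot x,\ldots,b_k\cdot x,\ x_i,\ldots,x_m),
\end{align}
so that $Z_{m+1}$ consists of the $k$ combinations alone. Start with $\lambda=0$, and let $\cP$ be the space of constant functions. Since $Z_1$ is injective, $h(Z_1,\lambda,\cP)=|\cC|$. For $i=1,\ldots,m$, update the triple $(Z_i,\lambda,\cP)$ in three steps.

\emph{Step 1: Move into $\Omega_i$.} For uniform $a\in\F_q^m$ and fixed $\tau\ne0$, the point $\lambda+\tau a$ is uniform. So there is a direction $a_i$ such that $\lambda+\tau a_i\in\Omega_i$ for at least $(q-1)/(64m^2)\ge q/(128m^2)$ values of $\tau$. By Lemma \ref{lem:move}, we can replace $\lambda$ by a point of $\Omega_i$ and multiply $\cP$ by $\cP_{256m^2L}(a_i)$, while $h$ decreases by a factor of at most $2$.

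\emph{Step 2: Move along $b$.} By the definition of $\Omega_i$ and Lemma \ref{lem:move}, we can replace $\lambda$ by a point of $E_i+U$ and multiply $\cP$ by $\cP_{32m\sigma L}(b)$. Again $h$ decreases by a factor of at most $2$.

\emph{Step 3: Drop $x_i$.} There is now a vector $\lambda'$ that decodes $i$, such that $\lambda-\lambda'$ is the sum of a vector in $U$ and a vector supported on $\{i,\ldots,m\}$. Then $(\lambda-\lambda')\cdot x$ is a function of $Z_i(x)$, and $x_i$ is a function of $\lambda'\cdot x$. So the three maps
\begin{align}
(Z_i(x),\lambda\cdot x),\qquad(Z_i(x),\lambda'\cdot x),\qquad(Z_{i+1}(x),\lambda'\cdot x)
\end{align}
induce the same partition of $\cC$. Replace $(Z_i,\lambda)$ by $(Z_{i+1},\lambda')$. This leaves $h$ unchanged.

After $m$ rounds, $|\cC|\le4^m\,h(Z_{m+1},\lambda,\cP)$. Step 2 used the same direction $b$ in every round, so \eqref{eq:poly} gives
\begin{align}
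\cP\subset\cP_{32m^2\sigma L}(b)\prod_{i=1}^m\cP_{256m^2L}(a_i),\qquad
\dim\cP\le(90m^2\sigma)^L(700m^2)^{mL},
\end{align}
where we used $33e<90$ and $257e<700$. The map $(Z_{m+1}(x),\lambda\cdot x)$ takes at most $q^{(k+1)L}$ values. Since $q^{k+1}\sigma=q^{1+\ell}$,
\begin{align}
|\cC|\le4^m\,q^{(k+1)L}\,(90m^2\sigma)^L(700m^2)^{mL}\le\big((60m)^{2m+2}\,q^{1+\ell}\big)^L.
\end{align}
This proves Lemma \ref{lem:count}. $\hfill\square$

\end{document}
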